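\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,bm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\avg}{\hat{\mathbb{E}}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\CCal}{\mathcal{C}}
\newcommand{\NCal}{\mathcal{N}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\uu}{\bm{u}}
\newcommand{\x}{\bm{x}}
\newcommand{\e}{\bm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{{\rm Regret}}
\newcommand{\Kad}{K_{\rm ad}}

\title{Tracking a Drifting ReLU Neuron Beyond Quasar-Convexity:\\ Tight Regret in the Leak, the Batch Size and the Step Size}
\author{Claude}
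\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known dynamic regret bounds for online gradient descent on a drifting neuron rest on quasar-convexity. They are polynomial in the inverse leak for leaky ReLU, and for ReLU they hold only while the iterate stays in a basin. We ask what the regret is when the drift is unrestricted, and determine it up to constants for bounded, spread inputs and noiseless labels. With leak $\kappa\ge0$, batch size $m$ and step size $\alpha$, the regret is $\mathcal O(K^2)$ times the squared path variation, where $K=\alpha^{-1}\log(2+1/(\kappa+\alpha/m))$. When $\kappa+\alpha/m$ is small, this is tight for every such input distribution with a bounded density. Hence the dependence on the leak is only logarithmic, and for ReLU the worst-case regret grows without bound as the gradients become more accurate. If the true parameter may react to the current iterate, the tight value of $K$ increases by $\alpha^{-1}\min\{\sqrt m,\log(1/\kappa)\}$. One round of delay removes this increase.
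\end{abstract}

\section{Introduction}
A model trained on streaming data has to follow a target that changes. Networks of ReLU units do this imperfectly: units fall dormant and the network loses its ability to adapt \cite{SACE23,DHL24}. Leaky activations are a common remedy, and smaller batches have also been reported to help \cite{OBC23}. The smallest model in which to measure these effects is one student neuron that follows a drifting teacher neuron by online gradient descent (OGD). The usual yardstick is the dynamic regret, expressed through the path variation $V_T$ or the squared path variation $S_T$ of the teacher.

For strongly convex and smooth losses, tracking is well understood \cite{MSJ16,ZYY17,CDH23}. Each gradient step contracts the distance to the minimizer, and the drift enters as a perturbation. Pun and Shames \cite{PS24} carry this approach over to quasar-convex losses and apply it to a drifting neuron, using the quasar-convexity results of \cite{WW23}. For leaky ReLU with leak $\kappa$, they need only a nondegenerate second moment of the bounded inputs, and their coefficient of $V_T$ has order $1/(\alpha\kappa^2)$ with a step size $\alpha=\mathcal O(\kappa)$. For ReLU, they assume that the student starts in a basin around the teacher, that the teacher is not too small, and that it moves slowly relative to its norm. Both bounds increase with the gradient error.

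For a fixed teacher, Yehudai and Shamir \cite{YS20} show that, for spread inputs, the negative gradient points toward the teacher unless the student is nearly opposite to it. They deduce convergence with constant probability. Extensions to agnostic labels and to biases appear in \cite{FCG20,VYS21}, and \cite{TV19} allows arbitrary initialization for the absolute value activation with spherical inputs. In continual learning, \cite{FJ24} studies a ReLU whose target is chosen with knowledge of the initialization, and proposes resets. For two ReLU units, \cite{ZZD26} shows that finite batches can adapt more slowly than gradient flow, because the informative inputs lie in thin wedges. None of these works bounds the regret against a teacher that keeps moving.

This leaves a question about the model of \cite{PS24}: \emph{what does OGD lose when the teacher is free to push the student out of the region where the loss is well behaved, and to do so repeatedly?} Quasar-convexity does not give the answer. Near the origin, on the side opposite to the teacher, the quasar-convexity parameter is $\mathcal O(\kappa)$, and for ReLU it vanishes.

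We show that the answer is governed by a response time. Write $\Lambda(y)=\log(2+1/y)$, with $\Lambda(0)=\infty$, and for batch size $m$ define
\begin{equation}\label{eq:K}
\zeta=\kappa+\frac{\alpha}{m},\qquad K=\frac{\Lambda(\zeta)}{\alpha},\qquad \Kad=K+\frac{\min\{\sqrt m,\Lambda(\kappa)\}}{\alpha}.
\end{equation}
Against any teacher that does not see the latest batch, the regret is $\mathcal O(K^2S_T)$ plus an initialization term. The bound needs no basin, speed limit or lower bound on the norm, and it has no gradient error term. Conversely, for small $\zeta$, a periodic teacher of speed $\mathcal O(1/K)$ inflicts a constant average loss forever. Against a teacher that sees the current iterate, the tight coefficient is $\Kad^2$. For ReLU with a fixed step size, the price of a large batch is therefore $\Theta(\log^2m)$ in the first case and $\Theta(m)$ in the second. Table~\ref{tab:comparison} summarizes the bounds.

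Our starting point, Lemma~\ref{lem:basic}, is a variant of the gradient correlation estimate of \cite{YS20}. The idea that noise releases a trajectory from an unstable configuration is familiar from saddle point escape \cite{GHJY15} and delayed bifurcations \cite{BG02}. The difficulty here is that the release depends on angles of order $\alpha/\sqrt m$, while the teacher may move much farther than that in every round. Our main tool is a potential that measures how long the student will remain dormant and yet changes little when the teacher moves.

\begin{table}[t]
\centering
\begin{tabular}{llll}
Work & Leak & Teacher & Regret\\ \hline
\cite{PS24} & $\kappa>0$ & Speed limit & $\mathcal O(V_T/(\alpha\kappa^2)+\alpha E_T)$\\
\cite{PS24} & $\kappa=0$ & Speed limit, norm bounded below & $\mathcal O(V_T/\alpha+\alpha E_T)$\\ \hline
This work & $\kappa\ge0$ & Deterministic, in the unit ball & $\Theta(KV_T)$\\
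 & $\kappa\ge0$ & Deterministic or delayed & $\Theta(K^2S_T)$\\
 & $\kappa\ge0$ & Adaptive & $\Theta(\Kad^2S_T)$
\end{tabular}
\caption{Regret of OGD started at the teacher. Here $E_T$ is the cumulative gradient error, and $\Theta$ means that the coefficient is optimal for small $\zeta$. All rows except the first assume spread inputs.}
\label{tab:comparison}
\end{table}

\smallskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:prob} sets up the model. Section~\ref{sec:upper} gives the upper bounds, Section~\ref{sec:lower} the matching lower bounds, and Section~\ref{sec:conc} some open questions. The appendices contain the deferred proofs.

\smallskip
\noindent\textbf{Notation.} The norm is Euclidean, $\bar\w=\w/\|\w\|$, $y_+=\max\{y,0\}$ and $\log_+y=\log\max\{1,y\}$. We write $A\lesssim B$ for $A\le CB$, where $C$ may change from line to line. In Section~\ref{sec:upper} and Appendix~\ref{app:upper}, constants depend only on $\beta$ and $L$ in Assumption~\ref{as:spread}. In Section~\ref{sec:lower} and Appendix~\ref{app:lower}, they may depend on the input distribution and on $c$. They never depend on $\alpha,\kappa,m$ or $T$.

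\section{Problem Statement and Preliminaries}\label{sec:prob}
Let $\sigma(z)=\max\{\kappa z,z\}$ with $\kappa\in[0,1]$. We take $\sigma'(z)=1$ for $z\ge0$ and $\sigma'(z)=\kappa$ for $z<0$. The inputs follow a distribution $\PCal$ on $\R^n$, $n\ge2$. In round $t$ the teacher is $\w_t^\star$ and the loss is
\[
f_t(\w)=\tfrac12\EE_{\x\sim\PCal}\big[(\sigma\ip{\w}{\x}-\sigma\ip{\w_t^\star}{\x})^2\big].
\]
OGD draws $m$ fresh independent inputs, observes their labels, and sets
\[
\w_{t+1}=\w_t-\alpha\,\avg[G(\w_t,\w_t^\star,\x)],\qquad
G(\w,\vv,\x)=(\sigma\ip{\w}{\x}-\sigma\ip{\vv}{\x})\,\sigma'\ip{\w}{\x}\,\x,
\]
where $\avg$ is the batch average. We allow $m=\infty$, in which case $\avg$ is the expectation.

\begin{assumption}\label{as:spread}
We have $\|\x\|^2\le c$ almost surely and $\EE\ip{\e}{\x}^2\le L$ for all unit vectors $\e$. The projection of $\x$ onto any two-dimensional subspace has a density that is at least $\beta>0$ on the unit disc.
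\end{assumption}

This is the spread condition of \cite{YS20,PS24}, imposed for every teacher direction, with the inputs rescaled so that the disc has radius one. It implies $c\ge1$ and $\beta\le1/\pi$. Throughout, Assumption~\ref{as:spread} holds and $0<\alpha\le1/(2c)$.

\begin{definition}[Adaptive and Delayed Teachers]
Let $\FCal_t$ be generated by the batches of rounds $1,\ldots,t-1$, and let $\w_1,\w_1^\star$ be deterministic. A teacher is \emph{adaptive} if each $\w_t^\star$ is $\FCal_t$-measurable. It is \emph{delayed} if each $\w_{t+1}^\star$ is $\FCal_t$-measurable.
\end{definition}

An adaptive teacher knows $\w_t$ when it chooses $\w_t^\star$, whereas a delayed teacher knows only the earlier iterates. The deterministic teachers of \cite{PS24} are delayed. Since $f_t(\w_t^\star)=0$, we define
\[
\Reg(T)=\sum_{t=1}^T\EE f_t(\w_t),\qquad
V_T=\sum_{t=1}^{T-1}\EE\Delta_t,\qquad S_T=\sum_{t=1}^{T-1}\EE\Delta_t^2,
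\]
where $\Delta_t=\|\w_{t+1}^\star-\w_t^\star\|$. With $D_t=\|\w_t-\w_t^\star\|$, we have $f_t(\w_t)\le LD_t^2/2$.

To describe a single round, let $\w$ be the student, $\vv$ the teacher and $\w^+$ the updated student. Put
\[
r=\|\w\|,\quad b=\|\vv\|,\quad D=\|\w-\vv\|,\quad \psi=D^2-b^2,\quad q(\x)=\ip{G(\w,\vv,\x)}{\w-\vv}.
\]
If $rb>0$, let $\theta$ be the angle between $\w$ and $-\vv$. A superscript $+$ means evaluation at $(\w^+,\vv)$.

\begin{definition}[Dormant Set]
The dormant set is $\CCal=\{(\w,\vv)\colon 0<r\le b,\ \cos\theta\ge3/4\}$.
\end{definition}

On $\CCal$ we have $\theta<\pi/4$, $0<\psi\le3rb$ and $b<D\le2b$.

Fix a two-dimensional subspace $\Pi$ containing $\w$ and $\vv$. We identify a subset of $\Pi$ with the set of inputs whose projection lies in it. For a sector $\mathcal S\subset\Pi$ of opening $\phi\le\pi$ and $\bm z\in\Pi$, polar integration over the unit disc gives
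\begin{equation}\label{eq:sector}
\EE\big[\ip{\bm z}{\x}^2\bm 1_{\mathcal S}\big]\ge\beta\|\bm z\|^2(\phi-\sin\phi)/8 .
\end{equation}
When $\cos\theta\ge3/4$, let $\ECal\subset\Pi$ consist of the points with norm in $[1/2,1]$ that lie within angle $\pi/6$ of the bisector of $\bar\w$ and $-\bar\vv$. Its area is $\pi/8$. Since $\pi/6+\theta/2<\pi/3$,
\begin{equation}\label{eq:E}
\ip{\w}{\x}\ge\frac r4,\qquad\ip{\vv}{\x}\le-\frac b4,\qquad q(\x)\ge\frac{(r+\kappa b)(r+b)}{16}\qquad\text{on }\ECal .
\end{equation}

\begin{lemma}[Contraction Outside the Dormant Set]\label{lem:basic}
We have $q\ge0$ and $(D^+)^2\le D^2-\alpha\avg q$ almost surely. If $(\w,\vv)\notin\CCal$, then $\EE q\ge\lambda D^2$, where $\lambda=\beta/200$.
\end{lemma}
\begin{proof}
As $\sigma$ is nondecreasing and $1$-Lipschitz, $\|G\|^2\le cq$. By Jensen's inequality, $(D^+)^2\le D^2-(2\alpha-\alpha^2c)\avg q$, which gives the first claim.

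If $rb=0$ or $\cos\theta<3/4$, the set where $\ip{\w}{\x}\ge0$ and $\ip{\vv}{\x}\ge0$ contains a sector of opening $\arccos(3/4)$. There $q=\ip{\w-\vv}{\x}^2$, and \eqref{eq:sector} gives the second claim. In the remaining case, $\cos\theta\ge3/4$ and $r>b$, so \eqref{eq:E} gives $\EE q\ge(\beta\pi/8)D^2/32\ge\lambda D^2$.
\end{proof}

\section{Regret Upper Bounds}\label{sec:upper}
Lemma~\ref{lem:basic} reduces the problem to controlling the time spent in $\CCal$. The next theorem does so for arbitrary drift.

\begin{theorem}[Global Regret and Tracking Bounds]\label{thm:upper}
Let $\zeta>0$. Set $\bar K=K$ for a delayed teacher and $\bar K=\Kad$ for an adaptive teacher. There is a constant $C=C(\beta,L)$ such that the following hold for every $\w_1\in\R^n$.
\begin{itemize}
\item[(i)] For all $T$, we have $\Reg(T)\le C\bar KD_1^2+C\bar K^2S_T$.
\item[(ii)] If $\EE\Delta_t^2\le\delta^2$ for all $t$, then $\EE D_t^2\le Ce^{-t/(C\bar K)}D_1^2+C\bar K^2\delta^2$ for all $t$.
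\end{itemize}
\end{theorem}

\begin{remark}[Dimension and Input Shift]
The dimension enters only through the condition $\alpha\le1/(2c)$. For example, the uniform distribution on the ball of radius $2\sqrt n$ has $c=4n$, while $\beta$ and $L$ can be taken to be absolute constants. The proof uses $\PCal$ one round at a time. It therefore also allows an $\FCal_t$-measurable input distribution in round $t$, provided that Assumption~\ref{as:spread} holds uniformly.
\end{remark}

The logarithm arises as follows. A dormant student shrinks geometrically, and it stays dormant until its norm is small enough for a weak signal to turn it around. One such signal is the leak. Another is an input in the wedge of opening $\theta$ on which both neurons are active. Sampling noise keeps this wedge open, unless the teacher sees the noise in time to cancel it.

To make this precise, let
\[
\theta_0=2^{-16}\alpha\beta/\sqrt m,\qquad \eta_0=\alpha\theta_0^2/m .
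\]
We use a scale $\eta\in(0,1/2]$ and an exceptional set $\NCal\subset\CCal$, chosen in one of two ways:
\begin{itemize}
\item[(a)] $\eta=\kappa/2>0$ and $\NCal=\emptyset$;
\item[(b)] $\eta=\eta_0>\kappa/2$ and $\NCal=\{(\w,\vv)\in\CCal\colon\theta<\theta_0\}$.
\end{itemize}
Put $\ell=\log(2+3/\eta)>2$. For $\vv\ne\bm0$ define
\[
s=\frac{\eta b-\ip{\w}{\bar\vv}}{\eta b+r},\qquad
\chi=\min\{1,(4s-2)_+\},\qquad
B=\min\Big\{\ell,\ \log_+\Big(2+\frac{\psi}{\eta b^2}\Big)\Big\},
\]
and let $U(\w,\vv)=b^2\chi B$, with $U(\w,\bm0)=0$. The factor $B$ counts the scales through which the student has yet to shrink. The cutoff $\chi$, built on the regularized cosine $s\in[-1,1]$, removes the region where $B$ is sensitive to the teacher. If $B>0$, then $\psi>-\eta b^2$ and so $b^2\le2D^2$. Consequently
\begin{equation}\label{eq:Usize}
0\le U\le b^2B\le2\ell D^2 .
\end{equation}
We need three lemmas, whose proofs are in Appendix~\ref{app:upper}.

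\begin{lemma}[Move of the Teacher]\label{lem:teacher}
If $\|\vv'-\vv\|=\Delta$, then $U(\w,\vv')\le U(\w,\vv)+10\ell(2D\Delta+\Delta^2)$.
\end{lemma}

\begin{lemma}[Move of the Student]\label{lem:student}
We always have $\EE U^+\le U+16\alpha L\ell D^2$. On $\CCal$ we have $U^+\le U$ almost surely, and on $\CCal\setminus\NCal$ we have $U-\EE U^+\gtrsim\alpha D^2$.
\end{lemma}

\begin{lemma}[Sampling Noise Opens the Wedge]\label{lem:noise}
There is $p=p(\beta)\in(0,1)$ with the following property. Let $m<\infty$ and $(\w,\vv)\in\CCal$, and let $\bm z\ne\bm0$ be a fixed vector within angle $\pi/6$ of $\vv$. Then, with probability at least $p$, the vector $\w^+$ is nonzero and makes an angle of at least $2\theta_0$ with $-\bm z$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that each $\EE\Delta_t^2$ is finite. Let $H_t=2D_t\Delta_t+\Delta_t^2$, and let $I_t$ be the indicator of $(\w_t,\w_t^\star)\in\NCal$. Lemma~\ref{lem:basic} gives $\|\w_{t+1}-\w_t^\star\|\le D_t$, and hence $D_{t+1}^2\le D_t^2+H_t$.

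Set $A=(16L+1)/\lambda$ and $\Phi_t=A\ell D_t^2+U(\w_t,\w_t^\star)$. Consider first the move of the student. Outside $\CCal$, it lowers $\Phi_t$ in expectation by at least $(A\lambda-16L)\alpha\ell D_t^2\ge\alpha D_t^2$, by Lemmas~\ref{lem:basic} and~\ref{lem:student}. On $\CCal\setminus\NCal$ the decrease is $\gtrsim\alpha D_t^2$, and on $\NCal$ there is no increase. The move of the teacher then adds at most $(A+10)\ell H_t$, by Lemma~\ref{lem:teacher}. Thus, for a constant $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:Phi}
\EE\Phi_{t+1}\le\EE\Phi_t-2\varepsilon\alpha\,\EE[D_t^2(1-I_t)]+C\ell\,\EE H_t .
\end{equation}

Next we treat the rounds spent in $\NCal$ under choice (b). Put $\omega=1/2$ for a delayed teacher and $\omega=\sin\theta_0$ for an adaptive one. Let $J_t$ be the indicator of $\Delta_t\le\omega\|\w_t^\star\|$. We claim that
\begin{equation}\label{eq:leave}
\EE[I_{t+1}J_t\mid\FCal_t]\le1-p\qquad\text{on }\{I_t=1\}.
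\end{equation}
For a delayed teacher, $J_t$ and $\w_{t+1}^\star$ are $\FCal_t$-measurable, and when $J_t=1$ we apply Lemma~\ref{lem:noise} with $\bm z=\w_{t+1}^\star$. For an adaptive teacher, $J_t=1$ implies that the teacher turns by at most $\theta_0$. Then $I_{t+1}J_t=1$ forces the angle between $\w_{t+1}$ and $-\w_t^\star$ to be less than $2\theta_0$, and we apply the lemma with $\bm z=\w_t^\star$. This proves \eqref{eq:leave}.

Since $D\le2b$ on $\CCal$, we have $D_t^2I_t(1-J_t)\le4\omega^{-2}\Delta_t^2$. Together with $D_{t+1}^2\le D_t^2+H_t$ and \eqref{eq:leave}, this yields
\begin{equation}\label{eq:needle}
\EE[D_{t+1}^2I_{t+1}]\le(1-p)\EE[D_t^2I_t]+\EE[D_t^2(1-I_t)]+\EE H_t+4\omega^{-2}\EE\Delta_t^2 .
\end{equation}
Under choice (a), all $I_t$ vanish, and \eqref{eq:needle} holds with the convention $\omega^{-1}=0$.

Let $\tau=\ell/\alpha$ and $a_t=\ell^{-1}\EE[\Phi_t+\varepsilon\alpha D_t^2I_t]$. By \eqref{eq:Usize}, $\EE D_t^2\le a_t\le C\,\EE D_t^2$. Adding $\varepsilon\alpha$ times \eqref{eq:needle} to \eqref{eq:Phi} gives
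\begin{equation}\label{eq:master}
a_{t+1}\le a_t-\frac{p\varepsilon}{\tau}\EE D_t^2+C\,\EE H_t+\frac{4\omega^{-2}}{\tau}\EE\Delta_t^2 .
\end{equation}
By Young's inequality, $CH_t\le p\varepsilon D_t^2/(2\tau)+C'\tau\Delta_t^2$. Therefore
\[
a_{t+1}\le\Big(1-\frac1{C\tau}\Big)a_t+\frac C\tau(\tau^2+\omega^{-2})\,\EE\Delta_t^2 .
\]
Summing this recursion proves (i), and iterating it proves (ii), provided that $\tau+\omega^{-1}\lesssim\bar K$.

It remains to choose $\eta$. Take $\eta=\max\{\kappa/2,\eta_0\}$. Since $\eta_0\gtrsim(\alpha/m)^3$, we have $\eta\gtrsim\zeta^3$, and so $\tau\lesssim K$. This settles the delayed case. It also settles the adaptive case when $\sqrt m<\Lambda(\kappa)$, because $\omega^{-1}\lesssim\sqrt m/\alpha$. When $\Lambda(\kappa)\le\sqrt m$, we have $\kappa>0$ and use choice (a) instead. It gives $\tau\lesssim\Lambda(\kappa)/\alpha\le\Kad$ and $\omega^{-1}=0$.
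\end{proof}

Inequality \eqref{eq:master} also gives a bound in terms of $V_T$, the measure used in \cite{PS24}. The details are in Appendix~\ref{app:upper}.

\begin{corollary}[Regret Bound in Path Variation]\label{cor:path}
Let $\zeta>0$, let the teacher be deterministic, and suppose that $\w_1$ and all $\w_t^\star$ have norm at most $R$. Then $\EE D_t^2\lesssim R^2$ for all $t$, and $\Reg(T)\lesssim K(D_1^2+RV_T)$.
\end{corollary}

\section{Regret Lower Bounds}\label{sec:lower}
In this section, $\PCal$ is any distribution that satisfies Assumption~\ref{as:spread} and has a bounded density. The function $Q(\w)=\frac12\EE\ip{\w}{\x}_+^2$ has the $c$-Lipschitz gradient $\EE[\ip{\w}{\x}_+\x]$. Let $\uu$ minimize $Q$ on the unit sphere. Then $\nabla Q(\uu)=\mu\uu$ for some $\mu\in(0,c]$.

If $\ip{\w}{\w_t^\star}\le0$, the set where $\ip{\w}{\x}\le0\le\ip{\w_t^\star}{\x}$ contains a sector of opening $\pi/2$. On this set the prediction error is at least $\ip{\w_t^\star}{\x}$, so \eqref{eq:sector} shows that
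\begin{equation}\label{eq:loss}
\ip{\w}{\w_t^\star}\le0\quad\Longrightarrow\quad f_t(\w)\ge\beta\|\w_t^\star\|^2/30 .
\end{equation}

\subsection{Deterministic Teachers}
\begin{theorem}[Lower Bound for a Periodic Teacher]\label{thm:periodic}
There is a constant $\zeta_0>0$ such that the following holds whenever $0<\zeta\le\zeta_0$. Some deterministic periodic teacher in the unit ball, with period $\Theta(K)$, speed $\Delta_t\lesssim1/K$ and $\w_1^\star=\w_1$, satisfies $\Reg(T)\gtrsim T$ for every $T$ exceeding one period. In particular,
\[
\Reg(T)\gtrsim K^2S_T\qquad\text{and}\qquad\Reg(T)\gtrsim KV_T .
\]
\end{theorem}

\begin{remark}[Exact Gradients]
If $\kappa=0$ and $m=\infty$, a student that starts at $\uu$ stays on the open ray through $\uu$ as long as the teacher stays on the line through $\uu$. A teacher that moves from $\uu$ to $-\uu$, however slowly, and then stops therefore causes linear regret. This is why Theorem~\ref{thm:upper} requires $\zeta>0$.
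\end{remark}

The next lemma, proved in Appendix~\ref{app:lower}, shows that a small leak and a small sampling noise need order $K$ rounds to change this behavior.

\begin{lemma}[Duration of Dormancy]\label{lem:dormant}
There are constants $\gamma,\zeta_0>0$ such that the following holds for $0<\zeta\le\zeta_0$ and $k=\lfloor\gamma K\rfloor$. Suppose that $\|\w_1-\uu\|\le\sqrt\zeta$ and $\w_t^\star=y_t\uu$ for deterministic $y_t\in[-1,1]$. Then, with probability at least $1/2$, we have $\ip{\w_t}{\uu}>0$ for all $t\le k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Decrease $\zeta_0$ so that $k\ge1$, and take $\w_1=\uu$. In each period, the teacher rests at $\uu$ for $N_1+N_2$ rounds, then takes the values $(1-2j/k)\uu$ for $j=1,\ldots,k$, and then returns to $\uu$ at the same speed.

At the start of each rest, $\EE D_t^2\lesssim1$ by Corollary~\ref{cor:path}. Apply Theorem~\ref{thm:upper}(ii) with $\delta=0$, conditionally on the iterate at that time. After $N_1=\mathcal O(K)$ rounds we have $\EE D_t^2\le1/4$, so $D_t<1$ with probability at least $3/4$. On this event, $D_t<1=b$ for the remainder of the rest, and the pair stays outside $\CCal$. By Lemma~\ref{lem:basic}, $N_2=\mathcal O(K)$ further rounds reduce the conditional expectation of $D_t^2$ to at most $(1-\alpha\lambda)^{N_2}\le\zeta/4$.

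Hence, with probability at least $1/2$, the student ends the rest within $\sqrt\zeta$ of $\uu$. By Lemma~\ref{lem:dormant}, with probability at least $1/4$ it has positive inner product with $\uu$ during the entire descent of the teacher. By \eqref{eq:loss}, each round with $j\ge3k/4$ then costs at least $\beta/120$. Every period thus has expected loss $\gtrsim k\gtrsim K$ and length $\Theta(K)$.
\end{proof}

\subsection{Adaptive Teachers}
An adaptive teacher can keep the wedge closed by standing exactly opposite to the student. To do so, it only has to reproduce the sampling noise.

\begin{theorem}[Lower Bound for an Adaptive Teacher]\label{thm:adaptive}
There is a constant $\zeta_0>0$ such that, whenever $0<\zeta\le\zeta_0$, some horizon $T$ and some adaptive teacher with $\w_1^\star=\w_1$ satisfy $\Reg(T)\gtrsim\Kad^2S_T>0$.
\end{theorem}

\begin{proof}
Let $M=\min\{\sqrt m,\Lambda(\kappa)\}$ and $T=\lfloor M/(12c\alpha)\rfloor$. By Theorem~\ref{thm:periodic}, it suffices to show either that $M/\alpha\lesssim K$ or that some teacher has $\Reg(T)\gtrsim(M/\alpha)^2S_T>0$. The first alternative holds if $T<3$. It also holds if $\kappa>\alpha^2$, since then $\zeta\le2\sqrt\kappa$ and $\Lambda(\kappa)\le4\Lambda(\zeta)$. So assume $T\ge3$ and $\kappa\le\alpha^2$. For small $\zeta_0$,
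\begin{equation}\label{eq:small}
\nu\coloneqq\kappa Te^{3c\alpha T}\le\min\{1/2,\ 1/(\alpha T)\}.
\end{equation}
This is trivial for $\kappa=0$. Otherwise it follows from $\alpha T\le\Lambda(\kappa)$, $\kappa T\le\sqrt\kappa\,\Lambda(\kappa)$ and $e^{3c\alpha T}\le(3/\kappa)^{1/4}$.

Take $\w_1=\w_1^\star=\uu$, so that $\w_2=\uu$. For $2\le t\le T$, set $r_t=\|\w_t\|$, $\uu_t=\w_t/r_t$ and $\w_t^\star=-(t-2)\uu_t$. Checking both signs of $\ip{\uu_t}{\x}$ gives
\[
\big\|G(\w_t,\w_t^\star,\x)-r_t\ip{\uu_t}{\x}_+\x\big\|\le c\kappa(r_t+t-2).
\]
If $r_t\ge e^{-3c\alpha t}$, the right-hand side is at most $c\nu r_t$. In that case $r_{t+1}\ge(1-\frac32c\alpha)r_t\ge e^{-3c\alpha}r_t$. By induction, these bounds hold throughout and the teacher is well defined. Moreover,
\[
\frac{\w_{t+1}}{r_t}=\uu_t-\alpha\nabla Q(\uu_t)+\bm\xi_t,\qquad
\EE\|\bm\xi_t\|^2\le2\alpha^2c^2\Big(\frac1m+\nu^2\Big)\le\frac{4c^2}{T^2},
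\]
where we used $\alpha T\le\sqrt m$ and \eqref{eq:small}.

Let $\bm d_t=\uu_{t+1}-\uu_t$. Then $\ip{\uu_t}{\bm d_t}=-\|\bm d_t\|^2/2$ and $\ip{\w_{t+1}}{\bm d_t}\ge0$. It follows that $\alpha\ip{\nabla Q(\uu_t)}{\bm d_t}\le-\|\bm d_t\|^2/2+\|\bm\xi_t\|\|\bm d_t\|$. By the smoothness of $Q$ and $\alpha c\le1/2$,
\[
\alpha\big(Q(\uu_{t+1})-Q(\uu_t)\big)\le-\tfrac14\|\bm d_t\|^2+\|\bm\xi_t\|\|\bm d_t\|\le-\tfrac18\|\bm d_t\|^2+2\|\bm\xi_t\|^2 .
\]
Since $\uu_2=\uu$ minimizes $Q$ on the sphere, summation gives
\begin{equation}\label{eq:chase}
\sum_{t=2}^{T-1}\EE\|\bm d_t\|^2\le16\sum_{t=2}^{T-1}\EE\|\bm\xi_t\|^2\le\frac{64c^2}{T}.
\end{equation}
Now $\Delta_1=1$ and $\Delta_t\le1+T\|\bm d_t\|$, so $1\le S_T\lesssim T$. On the other hand, \eqref{eq:loss} gives $\Reg(T)\gtrsim\sum_{t=2}^T(t-2)^2\gtrsim T^3$. As $T\gtrsim M/\alpha$, the second alternative holds.
\end{proof}

\begin{remark}[Permanent Dormancy]
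For $\kappa=0$, take $\w_1=\uu$ and $\w_t^\star=-\bar\w_t$. The argument for \eqref{eq:chase} gives $S_T\le16c^2\alpha^2T/m$, while $\Reg(T)\ge\beta T/30$ for all $T$. Thus a unit-norm teacher with root mean square speed $\mathcal O(\alpha/\sqrt m)$ prevents learning forever. Against any delayed teacher of that speed, Theorem~\ref{thm:upper} bounds the long-run average loss by $\mathcal O(\log^2(m/\alpha)/m)$.
\end{remark}

Theorems~\ref{thm:upper}--\ref{thm:adaptive} together answer the question posed in the introduction.

\begin{corollary}[Worst-Case Regret of OGD]
Let $0<\zeta\le\zeta_0$. Consider the supremum of $\Reg(T)/S_T$ over all horizons and all teachers with $\w_1=\w_1^\star$ and $0<S_T<\infty$. It is $\Theta(K^2)$ for deterministic or delayed teachers, and $\Theta(\Kad^2)$ for adaptive teachers.
\end{corollary}

\section{Conclusion}\label{sec:conc}
We determined the worst-case dynamic regret of OGD for a drifting ReLU or leaky ReLU neuron, with no restriction on the drift. The loss of quasar-convexity multiplies the response time by only a logarithm, which is set by the larger of $\kappa$ and $\alpha/m$. The leak gives logarithmic protection against every teacher. Sampling noise does so only against teachers that cannot see it in time.

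The lower bounds concern OGD and do not apply to other updates, such as GLM-tron \cite{KKKS11}, which omits the factor $\sigma'$. The upper bounds use the almost sure inequality $D^+\le D$, which relies on bounded inputs and noiseless labels. Removing these two conditions, finding the leading constants, and treating several interacting neurons remain open.

\appendix
\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:teacher}]
Fix $\w$. The function $U(\w,\cdot)$ is continuous on $\R^n$ and vanishes outside the open set $\Omega=\{\vv\ne\bm0\colon s>1/2\}$. On $\Omega$,
\[
\psi+2\eta b^2=r^2+2sb(\eta b+r)>b(\eta b+r).
\]
Hence $B>0$ and $b\le\sqrt2D$ there. Since $\nabla_{\vv}\psi=-2\w$, on $\Omega$ we also have
\[
\Big\|\nabla_{\vv}\log\frac{\psi+2\eta b^2}{\eta b^2}\Big\|\le\frac{2r+4\eta b}{b(\eta b+r)}+\frac2b\le\frac6b,\qquad
\|\nabla_{\vv}s\|\le\frac{2\eta+r/b}{\eta b+r}\le\frac2b .
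\]
The local Lipschitz constant of $U(\w,\cdot)$ on $\Omega$ is therefore at most $2b\ell+8b\ell+6b\le13\ell b\le20\ell D$. Along the segment from $\vv$ to $\vv'$, the distance to $\w$ grows at rate at most one. Integration bounds the change in $U$ by $20\ell(D\Delta+\Delta^2/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:student}]
We may assume $b>0$. By Lemma~\ref{lem:basic}, $\psi^+\le\psi-\alpha\avg q$, and so $B^+\le B$.

\smallskip
\noindent\textbf{The general bound.} By \eqref{eq:Usize}, $U^+-U\le2\ell D^2(\chi^+-\chi)_+$. If $r=0$, then $\chi=1$ and we are done. Otherwise, the inequalities $\sigma(y)\sigma(z)\ge-\kappa|yz|$ and $\sigma(z)z\ge0$ give
\begin{align}
r^+\ge\ip{\w^+}{\bar\w}&\ge r-X, & X&=\alpha\,\avg\big[r\ip{\bar\w}{\x}^2+\kappa b|\ip{\bar\w}{\x}\ip{\bar\vv}{\x}|\big],\nonumber\\
-\ip{\w^+}{\bar\vv}&\le-\ip{\w}{\bar\vv}+Y, & Y&=\alpha r\,\avg|\ip{\bar\w}{\x}\ip{\bar\vv}{\x}|.\label{eq:Y}
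\end{align}
If $s^+\le0$, then $\chi^+=0$. If $s^+>0$, then $s^+(\eta b+r-X)\le s(\eta b+r)+Y$, and hence $s^+-s\le(X+Y)/(\eta b+r)$. As $\kappa\le2\eta$, we have $\EE[X+Y]\le2\alpha L(\eta b+r)$. It follows that $\EE(\chi^+-\chi)_+\le8\alpha L$, which proves the first claim.

\smallskip
\noindent\textbf{The dormant set.} On $\CCal$ we have $\chi=1$ and $B=\log(2+\psi/(\eta b^2))\ge\log2$. Thus $U-U^+\ge b^2(B-B^+)\ge0$. Distinguishing $B^+=0$ from $B^+>0$, and using $\log(y/z)\ge(y-z)/y$ and $\psi\le3rb$, we obtain
\begin{equation}\label{eq:drop}
B-B^+\ge\min\Big\{\log2,\ \frac{\alpha\,\avg q}{(3r+2\eta b)b}\Big\}.
\end{equation}
Since $D\le2b$, it remains to show that $\EE[B-B^+]\gtrsim\alpha$ on $\CCal\setminus\NCal$.

Suppose first that $\eta=\kappa/2$ or $r\ge\eta b$. Then $3r+2\eta b\le5(r+\kappa b)$. By \eqref{eq:E} and \eqref{eq:drop}, $B-B^+\ge\frac{\alpha}{80}\avg\bm1_{\ECal}$, whose expectation is at least $\alpha\beta\pi/640$.

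In the remaining case, $\eta=\eta_0$, $r<\eta b\le b/2$ and $\theta\ge\theta_0$. Both neurons are active on a sector of opening $\theta$. Let $\mathcal H$ consist of the points of this sector that have norm in $[1/2,1]$ and make an angle of at least $\theta/2$ with the line $\Pi\cap\vv^\perp$. Its area is $3\theta/16$. On $\mathcal H$ we have $\ip{\bar\vv}{\x}\ge\ip{\bar\w}{\x}\ge0$ and $\ip{\bar\vv}{\x}\ge\theta/8$. Therefore
\[
q=\ip{\vv-\w}{\x}^2\ge(b-r)^2\ip{\bar\vv}{\x}^2\ge b^2\theta_0^2/256 .
\]
If at least one input of the batch lies in $\mathcal H$, then $\alpha\avg q\ge\eta b^2/256$, and \eqref{eq:drop} gives $B-B^+\ge1/1280$. This happens with probability at least $\frac12\min\{1,3m\beta\theta_0/16\}\gtrsim\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Choose a unit vector $\e\in\Pi\cap\bm z^\perp$, which exists because $\Pi$ has dimension two. Let $Z=\ip{G(\w,\vv,\x)}{\e}$. On the cone generated by $\ECal$,
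\[
Z=(\ip{\w}{\x}+\kappa|\ip{\vv}{\x}|)\ip{\e}{\x}.
\]
Remove from $\ECal$ the directions within $\pi/12$ of the line $\Pi\cap\e^\perp$. What remains has area at least $\pi/16$. There $|\ip{\e}{\x}|\ge1/8$, and so $|Z|\ge(r+\kappa b)/32$ by \eqref{eq:E}. On the scaled set $\frac18\ECal$, which has area $\pi/512$, we have $|Z|\le(r+\kappa b)/64$. Two independent copies of $Z$ thus differ by at least $r/64$ with probability at least $p_0\coloneqq\beta^2/512$.

Take two independent batches, with values $Z_i$ and $Z_i'$, and let $N$ count the indices with $|Z_i-Z_i'|\ge r/64$. Since $N\le m$ and $\EE N\ge mp_0$, we have $N\ge mp_0/2$ with probability at least $p_0/2$. Conditionally on the magnitudes $|Z_i-Z_i'|$, the sum $W=\sum_i(Z_i-Z_i')$ is a Rademacher sum. Its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality, $|W|$ is at least half its conditional standard deviation with conditional probability at least $3/16$. Hence
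\[
\Pr\big(|W|\ge2^{-12}\beta r\sqrt m\big)\ge3p_0/32 .
\]
The two resulting values of $\ip{\w^+}{\e}$ differ by $\alpha|W|/m$. By a union bound, $|\ip{\w^+}{\e}|\ge8\theta_0r$ with probability at least $p\coloneqq3p_0/64$.

On this event $\w^+\ne\bm0$. Suppose that its angle with $-\bm z$ were less than $2\theta_0$. Its angle with $-\vv$ would then be less than $\pi/3$, and \eqref{eq:Y} would give $r^+\le2(r+\alpha cr)\le3r$. Since $\e\perp\bm z$, we would have $|\ip{\w^+}{\e}|\le6\theta_0r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
Lemma~\ref{lem:basic}, together with $D\le2b$ on $\CCal$, gives $\EE q\ge\lambda(D^2-4b^2)$ for every pair. Also $|\EE\ip{G}{\vv}|\le LDb$. From the identity $r^2=D^2+2\ip{\w}{\vv}-b^2$ we get, for $b\le R$,
\[
\EE(r^+)^2-r^2\le\alpha(-\lambda D^2+4\lambda R^2+2LDR)\le\alpha\big(-\tfrac\lambda4r^2+CR^2\big).
\]
The last step uses Young's inequality and $D^2\ge r^2/2-R^2$. By induction, $\EE\|\w_t\|^2\lesssim R^2$, and so $\EE D_t^2\lesssim R^2$. Since $\Delta_t\le2R$ is deterministic, $\EE H_t\lesssim R\Delta_t$.

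Now set $\Delta_T=0$ and sum \eqref{eq:master} over $t\le T$, with $\tau\lesssim K$ and $\omega^{-1}\le2$. This gives $\sum_{t\le T}\EE D_t^2\lesssim K(D_1^2+RV_T)$.
\end{proof}

\section{Proof for Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:dormant}]
Let $G^0$ denote $G$ with $\kappa=0$. For $\rho>0$ we have $\EE G^0(\rho\uu,y\uu,\x)=\mu(\rho-y_+)\uu$. The exact ReLU iteration started at $\uu$ is therefore $\rho_t\uu$, where
\[
\rho_1=1,\qquad\rho_{t+1}=(1-\alpha\mu)\rho_t+\alpha\mu(y_t)_+ .
\]
Put $\Theta_0=\gamma\Lambda(\zeta)\ge\alpha k$ and $\rho_*=e^{-2c\Theta_0}$. Then $\rho_*\le\rho_t\le1$ for $t\le k$. Let $\e_t=\w_t-\rho_t\uu$, and let $t_*$ be the first time at which $\|\e_t\|\ge\rho_*^2$.

Fix $t\le k$ with $t<t_*$. Then $\|\w_t\|\le2$, so $\|G\|\le3c$ and $\|G-G^0\|\le3c\kappa$ at $(\w_t,\w_t^\star)$. Moreover,
\[
\|G^0(\w_t,\w_t^\star,\x)-G^0(\rho_t\uu,\w_t^\star,\x)\|
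\le c\|\e_t\|+\sqrt c\,|\ip{\uu}{\x}|\,\big|\bm1\{\ip{\w_t}{\x}\ge0\}-\bm1\{\ip{\uu}{\x}\ge0\}\big| .
\]
The two indicators differ only if $|\ip{\uu}{\x}|\le\sqrt c\|\e_t\|/\rho_t$. The variable $\ip{\uu}{\x}$ has a bounded density, so the last term has expectation $\lesssim\|\e_t\|^2/\rho_*^2\le\|\e_t\|$. Consequently
\[
\e_{t+1}=\e_t-\alpha\bm g_t-\alpha\bm\xi_t,\qquad
\|\bm g_t\|\lesssim\|\e_t\|+\kappa,\qquad
\EE[\bm\xi_t\mid\FCal_t]=\bm0,\qquad
\EE[\|\bm\xi_t\|^2\mid\FCal_t]\le\frac{9c^2}{m}.
\]
By Doob's maximal inequality, with probability at least $1/2$, the first $k$ partial sums of $\alpha\bm\xi_t\bm1\{t<t_*\}$ all have squared norm at most $18c^2k\alpha^2/m\le18c^2\Theta_0\zeta$. On this event, the discrete Gr\"onwall inequality gives, for $t\le\min\{k,t_*\}$ and $\zeta\le1$,
\[
\|\e_t\|\le\big(\sqrt\zeta+C\Theta_0\zeta+C\sqrt{\Theta_0\zeta}\big)e^{C\Theta_0}\le C_1\sqrt\zeta\,e^{C_1\Theta_0},
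\]
where $C_1$ does not depend on $\gamma$. Choose $\gamma=1/(4C_1+16c)$. Then $\|\e_t\|/\rho_*^2\le C_1\sqrt\zeta\,(2+1/\zeta)^{1/4}$, which is less than one when $\zeta_0$ is small. Thus $t_*>k$, and $\ip{\w_t}{\uu}\ge\rho_*-\|\e_t\|>0$ for all $t\le k$.
\end{proof}

\end{document}
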